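# A One-Row Exchange Proof of Style and Content Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

PISCO (Ngweta et al., 2023) is a linear post-processing method that separates style from content in pre-trained representations. We give a short, elementary proof of its sparse recovery guarantee. Replacing one row of the optimal matrix by a style-invariant vector gives a single inequality, which shows both that style is removed and that no content is lost. The limiting optimizer never has to be computed. We obtain the original probability bound, for every sample size, and justify the passage to infinite penalty. The printed statements need three small corrections, and we show by example that each is necessary.

## 1. Introduction

Under suitable assumptions, contrastive learning recovers the latent factors of the data up to a linear map (Zimmermann et al., 2021), and augmented pairs identify content (von Kügelgen et al., 2021). Building on this, Ngweta et al. (2023) proposed PISCO, which estimates style factors by regression and content factors by a penalized principal component analysis (PCA). Their main result says that the two estimates disentangle style from content as the penalty $\lambda$ tends to infinity.

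Their proof computes the estimators. The style part manipulates a closed form involving pseudo-inverses and matrix square roots. The content part identifies the solution at $\lambda=\infty$ with the eigenvectors of a projected second-moment matrix. It then finds the rank of that matrix and combines a QR factorization with a spectral decomposition. We know of no other proof of the result.

Several nearby methods have been analyzed. The content objective has the form of contrastive PCA, whose infinite-penalty limit Abid et al. (2017) describe as PCA on the null space of the penalty. Seiter et al. (2026) prove a limit of this kind, for a different penalty, using the Davis–Kahan theorem. Bai et al. (2025) estimate a subspace from pair differences and project it out directly.

In this paper, we use only that the optimizer cannot be improved by changing one row. The ingredients are classical. The replacement row comes from the dimension count behind the Courant–Fischer theorem (Horn & Johnson, 2013, §4.2), and limits are taken as in the theory of penalty methods (Nocedal & Wright, 2006, §17.1). The step from invariance on sample pairs to a zero block is that of Ngweta et al. (2023). Everything needed from these sources is proved here. Our contributions are as follows:

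- We derive both conclusions of the sparse recovery theorem from one inequality, whose proof uses no eigenvectors or matrix factorizations.
- We reduce style recovery to the textbook consistency argument for least squares, by cancelling the mixing matrix from the normal equations.
- We settle the case of rank-deficient samples, which the original proof does not cover.

## 2. Problem formulation

We work in the model of Ngweta et al. (2023) and keep their numbering of assumptions and theorems. An observation is $x=g(z)$, where $z\in\mathbb R^d$ is a random latent vector. Its coordinates are divided into style factors $S=\{1,\dots,m\}$ and content factors $C=\{m+1,\dots,d\}$. We put $k=d-m$.

**Assumption 2.1.** The representation $u=f(x)$ satisfies $u=Az$, where $A\in\mathbb R^{d'\times d}$ is left invertible.

We write $A=[A_S\ \ A_C]$ for the style and content columns, and $\operatorname{col}(A)$ for the column space. Subscripts $S$ and $C$ also select blocks of other vectors and matrices.

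**Definition 2.2** (Sparse recovery)**.** A matrix $P\in\mathbb R^{d\times d'}$ achieves sparse recovery if

1. $[PA]_{S,S}$ is diagonal;
2. $[PA]_{C,C}$ is invertible;
3. $[PA]_{S,C}=0$ and $[PA]_{C,S}=0$.

## 3. PISCO

The method requires restyled copies of each observation, together with style labels.

**Assumption 3.1.** For each $j\in S$:

1. **Sample manipulations.** Along with $u$ we observe $u^{(j)}=Az^{(j)}$, where $[z^{(j)}]_C=[z]_C$ and $[z^{(j)}]_j\ne[z]_j$.
2. **Sample annotations.** The two representations carry the labels $\alpha_j+\beta_j[z]_j+\epsilon^{(j)}$ and $\alpha_j+\beta_j[z^{(j)}]_j+\tilde\epsilon^{(j)}$. Here $\alpha_j$ and $\beta_j\neq0$ are constants, and the noise pair is centered and uncorrelated with $(z,z^{(j)})$.

The data consist of $n$ independent copies of these variables, indexed by $i$. We set $u_i^{(0)}=u_i$.

**Estimation of style factors.** For $j\in S$, regress the $2n$ labels on the corresponding vectors $u_i,u_i^{(j)}$, with an intercept. Let $\hat p_j$ be the least-squares slope of minimum norm.

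**Estimation of content factors.** Define two nonnegative quadratic forms on $\mathbb R^{d'}$:

$$
\varphi(q)=\frac1{(m+1)n}\sum_{i=1}^n\sum_{j=0}^m\big(q^\top u_i^{(j)}\big)^2,
\qquad
\psi(q)=\frac1{mn}\sum_{i=1}^n\sum_{j=1}^m\big(q^\top(u_i-u_i^{(j)})\big)^2 .
$$

For $\lambda>0$, put $F_\lambda=\varphi-\lambda\psi$. The matrix $\hat Q(\lambda)\in\mathbb R^{k\times d'}$ maximizes

$$
\sum_{r=1}^kF_\lambda(q_r)\quad\text{over matrices $Q$ with orthonormal rows }q_1^\top,\dots,q_k^\top. \tag{1}
$$

The loss minimized by Ngweta et al. (2023) is a constant minus this sum. A maximizer exists by compactness.

Stacking $\hat p_1^\top,\dots,\hat p_m^\top$ above $\hat Q(\lambda)$ gives $P(\lambda)$. We let $P(+\infty)$ denote any limit point of $P(\lambda)$ as $\lambda\to\infty$. Limit points always exist, and our results apply in particular to the limit when there is one.

**Choice of maximizer.** Call the sample *regular* if

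$$
M=\frac1n\sum_{i=1}^n[z_i]_C[z_i]_C^\top
$$

is invertible. This holds almost surely if $[z]_C$ has a density and $n\ge k$. The original proof treats only regular samples: it takes the pooled second-moment matrix of the latent vectors to be invertible, and $M$ is the content block of that matrix.

On a regular sample, $\hat Q(\lambda)$ is an arbitrary maximizer. On any other sample, we resolve ties by taking a maximizer whose rows lie in $\operatorname{col}(A)$. Such a maximizer always exists (Lemma A.2), and the convention is no restriction when $d'=d$.

## 4. Theory

We state the guarantee for the style rows, then the guarantee for the content rows, and then their combination.

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 hold, and let $\Sigma_z=\operatorname{var}(z)$ be invertible. For each $j\in S$, almost surely $A^\top\hat p_j\to\beta_je_j$ as $n\to\infty$, where $e_j$ is the $j$-th coordinate vector. Hence $[PA]_{S,S}\to\operatorname{diag}(\beta_1,\dots,\beta_m)$ and $[PA]_{S,C}\to0$.*

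For the content rows, the manipulations must be able to reach every style direction.

**Assumption 4.2.** The event

$$
E=\big\{\text{the vectors }[z-z^{(j)}]_S,\ j\in S,\text{ are linearly independent}\big\}
$$

has positive probability.

**Theorem 4.3** (Sparse recovery for PISCO)**.** *Let Assumptions 2.1, 3.1 and 4.2 hold, let $n\ge1$, and put $\kappa=1-\mathbb P(E)$. With probability at least $1-\kappa^n$, every matrix $P=P(+\infty)$ formed as in §3 satisfies*

1. *$[PA]_{C,S}=0$;*
2. *$[PA]_{C,C}$ is invertible.*

The proof rests on the inequality

$$
\varphi(q)\ \ge\ \sigma+\lambda\,\psi(q),
$$

which holds for every unit vector $q$ in the row space of $\hat Q(\lambda)$. Here $\sigma\ge0$ does not depend on $\lambda$, and it is positive on regular samples. In the limit, the term $\lambda\psi(q)$ forces the first conclusion and the term $\sigma$ forces the second.

**Corollary 4.4.** *Assume the hypotheses of both theorems, and let $P_n$ be a choice of $P(+\infty)$ for the first $n$ samples. Almost surely the sequence $P_nA$ is bounded, and each of its limit points satisfies the three conditions of Definition 2.2.*

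All three results are proved in §A.

### 4.1. Relation to the original statements

Theorem 4.3 drops the original requirement $n\ge d+1$. Our statements also differ from the printed ones in three other places. In each, the literal statement is false, as the examples in §B show.

**Order of the indices.** The first conclusion of the original Theorem 4.3 is printed as $[PA]_{S,C}=0$. Its proof establishes $[PA]_{C,S}=0$, which is the block that the corollary needs. The block $[PA]_{S,C}$ is covered by Theorem 4.1.

**Ties.** The original proof deduces full rank of the sample from $n\ge d+1$, which can fail for discrete content. If the sample is not regular and $d'>d$, some maximizers of (1) can lose content, so a choice among them is unavoidable. The convention in §3 refers to the unknown $A$, so on such samples the second conclusion asserts that a good choice exists. In particular, it holds without any convention whenever the limiting row space is unambiguous. The first conclusion never uses the convention.

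**Covariance in the corollary.** The original Corollary 4.4 does not list the invertibility of $\Sigma_z$, although its proof uses it through Theorem 4.1.

## 5. Conclusion

Sparse recovery for PISCO holds because the style-invariant directions in $\operatorname{col}(A)$ form a space of dimension $k$. Any one of the $k$ optimal rows can therefore be traded for a direction that pays no penalty. Like the original argument, ours relies on exact linear mixing, exactly preserved content and a correctly specified $k$.

## A. Supplementary proofs

### A.1. Proof of Theorem 4.1

Fix $j$. Over the $2n$ observations in the regression, let $\hat\Sigma$ be the empirical covariance of the latent vectors, and let $\hat\gamma$ be their empirical covariance with the noise.

Up to an additive constant, an observation with latent vector $z$ and noise $\epsilon$ has residual $\epsilon-(A^\top\hat p_j-\beta_je_j)^\top z$. The normal equations say that the residual has zero empirical covariance with $Az$. Cancelling the left invertible matrix $A$ gives

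$$
\hat\Sigma\,(A^\top\hat p_j-\beta_je_j)=\hat\gamma. \tag{2}
$$

The noise is centered and uncorrelated with the latent vectors, so $\hat\gamma\to0$ almost surely by the strong law of large numbers.

Let $\hat\Sigma_z$ be the empirical covariance of $z_1,\dots,z_n$ alone. Dropping the manipulated observations and recentering can only decrease a sum of squared deviations, so $\hat\Sigma\succeq\frac12\hat\Sigma_z$. Almost surely $\hat\Sigma_z\to\Sigma_z\succ0$, so $\hat\Sigma^{-1}$ exists and stays bounded for large $n$. The theorem follows from (2). ∎

### A.2. Proof of Theorem 4.3

Manipulations preserve content, so

$$
A_S^\top q=0\quad\Longrightarrow\quad\psi(q)=0\ \text{ and }\ \varphi(q)=q^\top A_CMA_C^\top q. \tag{3}
$$

Define

$$
W=\{w\in\operatorname{col}(A):A_S^\top w=0\},\qquad \sigma=\min_{w\in W,\ \|w\|=1}\varphi(w)\ \ge 0.
$$

Since $A^\top A$ is invertible, $A^\top$ maps $\operatorname{col}(A)$ bijectively onto $\mathbb R^d$. Hence $A_C^\top$ maps $W$ bijectively onto $\mathbb R^k$. In particular $\dim W=k$, and (3) shows that $\sigma>0$ on a regular sample.

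**Lemma A.1** (Exchange)**.** *If $Q$ maximizes (1) and $a\in\mathbb R^k$ is a unit vector, then $q=Q^\top a$ satisfies $\varphi(q)\ge\sigma+\lambda\psi(q)$.*

*Proof.* The objective is the trace of $F_\lambda$ on the row space, so rotating the rows does not change it. We may therefore assume that $q^\top$ is the first row. Since $\dim W=k$, some unit vector $w\in W$ is orthogonal to the other $k-1$ rows. Replacing $q$ by $w$ keeps the rows orthonormal, so optimality gives $F_\lambda(q)\ge F_\lambda(w)=\varphi(w)\ge\sigma$. ∎

*Proof of the theorem.* Let $Q=\lim_t\hat Q(\lambda_t)$ with $\lambda_t\to\infty$. The two blocks in question are $QA_S$ and $G=QA_C$. Since $\varphi$ is bounded on the unit sphere and $\psi\ge0$, passing to the limit in Lemma A.1 gives

$$
\psi(Q^\top a)=0\quad\text{and}\quad\varphi(Q^\top a)\ge\sigma\qquad\text{for all unit }a\in\mathbb R^k. \tag{4}
$$

With probability $1-\kappa^n$, the event $E$ occurs for some sample $i$. The differences $z_i-z_i^{(j)}$, $j\in S$, then span $\mathbb R^m\times\{0\}$. By the first half of (4), $QA$ annihilates them. Thus $QA_S=0$.

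By (3), the second half of (4) now reads

$$
GMG^\top\succeq\sigma I_k. \tag{5}
$$

On a regular sample $\sigma>0$, so $G$ is invertible.

On any other sample, the rows of each $\hat Q(\lambda_t)$, and hence those of $Q$, lie in $\operatorname{col}(A)$. Since $QA_S=0$, the rows of $Q$ form a basis of $W$. The map $A_C^\top$ sends them to a basis of $\mathbb R^k$, so $G$ is again invertible. ∎

It remains to check that the convention for non-regular samples can be met. Regular samples do not need this lemma.

**Lemma A.2.** *For every sample and every $\lambda>0$, some maximizer of (1) has all its rows in $\operatorname{col}(A)$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\operatorname{col}(A)$. Take any maximizer $Q$, and rotate its rows so that the symmetric matrix $Q\Pi Q^\top$ is diagonal. The vectors $v_r=\Pi q_r$ are then pairwise orthogonal and have norm at most one. All the data lie in $\operatorname{col}(A)$, so $F_\lambda(v_r)=F_\lambda(q_r)$, which is nonnegative by Lemma A.1.

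Scale each nonzero $v_r$ to unit length. Then replace the zero vectors, one at a time, by a unit vector of $W$ orthogonal to the other $k-1$ vectors. Neither step decreases $F_\lambda$, so the resulting orthonormal family in $\operatorname{col}(A)$ is also a maximizer. ∎

### A.3. Proof of Corollary 4.4

We add a subscript $n$ to the quantities of §A.2. Since $\kappa^n\to0$, almost surely $E$ occurs for some sample. From that index on, $Q_nA_S=0$ and (5) holds.

By the strong law, almost surely $M_n\to M_\infty=\mathbb E\big[[z]_C[z]_C^\top\big]\succeq[\Sigma_z]_{C,C}\succ0$. By (3), $\varphi_n$ then converges uniformly on the unit sphere of $W$ to a positive definite form on $W$. Hence $\sigma_n\to\sigma_\infty>0$.

The matrices $G_n=Q_nA_C$ are bounded. By (5), each limit point $G$ satisfies $GM_\infty G^\top\succeq\sigma_\infty I_k$ and is therefore invertible. Theorem 4.1 supplies the two remaining blocks. ∎

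## B. Examples for §4.1

### B.1. Order of the indices

Let $z$ have a density and let $n\ge d+1$, so that $\hat\Sigma$ is almost surely invertible. Let all noise terms be independent standard normals, independent of the latent vectors. By (2), conditionally on the latent vectors, $A^\top\hat p_j$ is normal with covariance $\hat\Sigma^{-1}/(2n)$. Hence $[PA]_{S,C}\ne0$ almost surely. With noiseless labels, by contrast, (2) shows that this block vanishes whenever $\hat\Sigma$ is invertible for each $j$.

### B.2. Ties

Take $m=k=1$, $d'=3$ and $A=[e_1\ \ b]$, where $b$ is a unit vector orthogonal to $e_1$. Let $z=(s,c)$ and $z^{(1)}=(-s,c)$, with $s$ uniform on $\{-1,1\}$ and $c$ independent and uniform on $\{0,1\}$. Label each observation by its style coordinate. All the assumptions hold, and $\kappa=0$.

With probability $2^{-n}$ every $c_i$ is zero, and then $F_\lambda(q)=(1-4\lambda)(e_1^\top q)^2$. For $\lambda>1/4$, every unit vector orthogonal to $e_1$ is a maximizer. Choosing one that is also orthogonal to $b$ gives $QA=0$, although the printed theorem promises invertibility with probability one.

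On this event the representations and labels do not depend on $b$. So any deterministic tie-breaking rule based on them alone fails, for some $b$, with positive probability.

### B.3. Covariance in the corollary

Keep $s$ and the labels of §B.2, but take $d'=2$, $c\equiv1$ and $A(s,c)^\top=(s+c,\ c)^\top$. Assumptions 2.1, 3.1 and 4.2 hold, while $\Sigma_z$ is singular. The least-squares slopes are the vectors $(1,t)^\top$ with $t\in\mathbb R$, so $\hat p_1=(1,0)^\top$ and $A^\top\hat p_1=(1,1)^\top$. Thus $[PA]_{S,C}=1$ for every $n$.
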